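\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\sgn}{sign}

\title{\bfseries Confidence Counters and the Cost of\\ Stalling Snowball Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Snowball, the polling protocol at the base of Avalanche, lets each node prefer the value that has won most of its past polls. It was introduced with the claim of logarithmic latency against $O(\sqrt n)$ Byzantine nodes. We show that this claim fails in the synchronous model with fixed poll parameters, and we determine the correct latency and tolerance. From a tie, Snowball needs $(A+o(1))\log^2 n$ rounds even without an adversary, where $A$ is explicit. The same number of rounds suffices from any initial preferences against $o(\sqrt n)$ Byzantine nodes. This tolerance is exact: for every $\theta>0$, a coalition of $\theta\sqrt n$ nodes can split the honest nodes forever with probability bounded away from zero, and that probability tends to one as $\theta$ grows. The same attack eventually produces conflicting decisions, whatever the decision threshold. The proofs combine a Gaussian critical-window law with counted control pulses on distinct targets.
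\end{abstract}

\section{Introduction}
A node that remembers its earlier polls is harder to mislead than a node that follows the latest one. It is also harder to convince. When a population is evenly divided, agreement depends on nodes changing their minds, so memory weakens the instability that breaks the tie. It also slows the fluctuations that an adversary must cancel to preserve the tie.

Both effects arise in the Snow family of consensus protocols~\cite{rocket}. In Slush and Snowflake, a node adopts any value that wins a small random poll. In Snowball, it counts the polls won by each value and prefers the value with the larger count. The original paper presents Snowball as the more secure variant. It also states a strong liveness property for the family: termination in $O(\log n)$ rounds, with high probability, against $O(\sqrt n)$ Byzantine nodes. Logarithmic convergence has since been proved for counter-free rules. For Snowball, to our knowledge, both the time needed to break a tie and the number of Byzantine nodes needed to preserve it have remained open.

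We settle both questions. Suppose that a poll has $k$ queries and is won with $\alpha>k/2$ equal answers. The consensus time from a tie is then $T_n+O(\log^{3/2}n)$, where
\begin{equation}
 T_n=\frac{\pi q}{32\gamma^2}\log^2 n,\qquad
 q=2^{1-k}\sum_{j\ge\alpha}\binom kj,\qquad
 \gamma=2^{1-k}k\binom{k-1}{\alpha-1}.
 \label{eq:headline}
\end{equation}
With $f$ Byzantine nodes, the largest achievable probability of preventing consensus forever tends to zero if and only if $f=o(\sqrt n)$.

The approach comes from Gupta's analysis of verification pulses~\cite{gupta}. There, the outcome near an unstable equilibrium is found by composing a Gaussian fluctuation with its later amplification, and a controller with a peak constraint acts through a counted pulse. Here the amplification per round decays like $t^{-1/2}$, which produces~\eqref{eq:headline}. The Byzantine coalition is the controller, and its size is the peak constraint. A sequence of pulses keeps the population inside the region where that peak is sufficient.

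\section{Related work and limits of the contribution}
The closest analysis of the protocol is by Amores-Sesar, Cachin, and Schneider~\cite{acs}. They give logarithmic convergence bounds for the counter-free dynamics against $O(\sqrt n)$ adversarial parties, a lower bound of order $\log n/\log k$, and an unfavorable tradeoff between latency and security for the decision rule. The closest attack is by Kniep, Laval, Sliwinski, and Wattenhofer~\cite{kniep}, who stall simulated Snowball networks by balancing the two camps with a few percent of the stake. Frosty~\cite{frosty} adds a fallback mechanism because of liveness attacks by coalitions larger than $O(\sqrt n)$. Balancing a vote and giving different answers to different nodes are therefore established tactics. The new statement is that any fixed multiple of $\sqrt n$ can sustain a split over an infinite horizon.

For memoryless binary dynamics, Doerr et al.~\cite{doerr} prove $O(\log n)$ convergence against $\sqrt n$ corruptions per round. Their rule is the counter-free protocol with $k=\alpha=2$. Becker and Panagiotou~\cite{becker} obtain limit laws for the winner and running time of a broad class of memoryless protocols. Those arguments, like the birth--death calculation in~\cite{gupta}, use the vote count as the state. The vote count of Snowball is not Markov. We take the window decomposition and the counted pulse from~\cite{gupta} as ideas, but replace its scale function by a linear equation with memory.

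For $k=\alpha=1$, Snowball is a synchronous form of the external-majority rule for emergent conventions, studied experimentally by Shoham and Tennenholtz~\cite{shoham}. Our results include that case.

Besides textbook limit theorems and concentration inequalities, we use \v Sid\'ak's inequality~\cite{sidak}: every centered Gaussian vector $(\xi_1,\ldots,\xi_m)$ satisfies
\begin{equation}
 \Prob(|\xi_l|\le x_l\text{ for all }l)\ge\prod_l\Prob(|\xi_l|\le x_l).
 \label{eq:sidak}
\end{equation}

\section{A synchronous Snowball model}
\label{sec:model}
There are $n$ honest nodes and $f$ Byzantine nodes. Fix integers $k\ge\alpha>k/2$. In each round $s=0,1,\ldots$, every honest node queries $k$ nodes drawn uniformly with replacement. An honest node answers with its current preference in $\{-1,+1\}$. Byzantine nodes know the entire state and answer each query as they choose.

The outcome $X_s$ of a poll is $+1$ or $-1$ if that value receives at least $\alpha$ answers, and is $0$ otherwise. The difference between a node's two confidence counters and the node's preference are
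\begin{equation}
 D_t=\sum_{s<t}X_s,\qquad
 \sigma_t=\begin{cases}\sgn D_t,&D_t\ne0,\\ \sigma_{t-1},&D_t=0,\end{cases}
 \label{eq:update}
\end{equation}
starting from $D_0=0$ and a given $\sigma_0$. Let $S_t$ be the sum of the honest preferences. The \emph{consensus time} $T\le\infty$ is the first time from which all honest nodes prefer one value forever. That value is the winner.

A node \emph{accepts} a value when it first sees $\beta$ consecutive polls won by the same value. The threshold $\beta$ may depend on $n$. Nodes continue polling after acceptance, except where Corollary~\ref{cor:safety} says otherwise.

Throughout, $L=\log n$ and $\Phi$ is the standard normal distribution function. The positive constants $c,C$ depend only on $k$ and $\alpha$ and may change between lines.

\subsection{Biases and free copies}
A poll has \emph{bias} $y$ if its answers are independent with mean $y$. Its outcome is then $\pm1$ with probability $p(\pm y)$, where
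\[
 p(y)=\Prob\bigl(\operatorname{Bin}(k,(1+y)/2)\ge\alpha\bigr).
\]
The constants in~\eqref{eq:headline} are $q=2p(0)$ and $\gamma=2p'(0)$. Put $a=\gamma\sqrt{2/(\pi q)}$, so that $T_n=L^2/(16a^2)$.

We couple all biases through one independent uniform variable $U$ per node and round. The outcome is $+1$ if $U\le p(y)$ and $-1$ if $U>1-p(-y)$. Write $\sigma^y_t$ for a node's preference under the bias sequence $y=(y_s)$. By induction in~\eqref{eq:update}, the pair $(D_t,\sigma_t)$ is nondecreasing in $\sigma_0$ and in each outcome. It is therefore nondecreasing in each bias.

The \emph{free copy} $\sigma^0_t$ of a node uses bias zero throughout. Free copies are independent, and we denote their sum by $Z_t$. The first nonzero outcome erases the initial preference, so
\begin{equation}
 \E\sigma^0_t=\sigma_0(1-q)^t.
 \label{eq:freemean}
\end{equation}
A sum of $s\ge1$ unbiased outcomes has all point probabilities at most $Cs^{-1/2}$. A preference can change between times $s$ and $t$ only if $|D_s|\le\max_{s\le u\le t}|D_u-D_s|$. Independence and Doob's inequality give
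\begin{equation}
 \Prob(\sigma^0_t\ne\sigma^0_s)\le C\sqrt{(t-s)/s},\qquad 1\le s<t.
 \label{eq:flip}
\end{equation}

\section{Linear response and autonomous amplification}
The first calculation measures how a biased poll affects a later preference. For $0\le s<t$, define $K(t,s)=\gamma\,\E[\sigma^0_t\mid X_s=1]$. This does not depend on $\sigma_0$.

\begin{proposition}[Response of one node]
\label{prop:response}
We have $K(t,s)\ge0$ and $K(t,0)>0$. For some $\rho=\rho(k,\alpha)<1$,
\begin{equation}
 K(t,s)=\frac a{\sqrt t}\Bigl(1+O\bigl(t^{-1/2}+\rho^{t-s}\bigr)\Bigr).
 \label{eq:kernel}
\end{equation}
Uniformly over $t$ and deterministic bias sequences with $\sum_{s<t}y_s^2\le1$,
\begin{equation}
 \E\sigma^y_t-\E\sigma^0_t=\sum_{s<t}K(t,s)y_s+O\Bigl(\sum_{s<t}y_s^2\Bigr).
 \label{eq:response}
\end{equation}
\end{proposition}

\begin{proof}
By symmetry, $2K(t,s)/\gamma$ is the mean change in $\sigma^0_t$ when $X_s$ is raised from $-1$ to $+1$. The change is nonnegative. For $s=0$, it is positive when the later outcomes alternate $+1,-1,\ldots$.

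Let $W$ be the sum of the $t-1$ outcomes other than $X_s$. Since $W$ is symmetric,
\[
 K(t,s)/\gamma=\Prob(W\in\{0,1\})+\E[\sigma^0_t\mathbf 1\{W=-1\}\mid X_s=1].
\]
The local limit theorem evaluates the first term as $\sqrt{2/(\pi qt)}+O(1/t)$, including in the periodic case $q=1$.

In the second term $D_t=0$, so $\sigma^0_t$ is minus the last nonzero outcome. Condition on the positions of the nonzero outcomes other than $X_s$, and let $N\sim\operatorname{Bin}(t-1,q)$ be their number. Then $W=-1$ has probability at most $C(N+1)^{-1/2}$. If one of these positions follows $s$, exchangeability shows that the last nonzero outcome has mean $-1/N$ given $W=-1$. No position follows $s$ with probability $(1-q)^{t-1-s}$. By Cauchy--Schwarz, the second term has absolute value at most
\[
 C\,\E(N+1)^{-3/2}+C\bigl[(1-q)^{t-1-s}\,\E(N+1)^{-1}\bigr]^{1/2}.
\]
This proves~\eqref{eq:kernel} with $\rho=\max\{1/2,\sqrt{1-q}\}$.

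The likelihood ratio of the biased outcomes to the unbiased ones is $\Lambda=\prod_{s<t}(1+\ell_s)$. Under the unbiased law, the $\ell_s$ are independent and centered, with $\E\ell_s^2\le Cy_s^2$. Their distinct products are orthogonal, so
\begin{equation}
 \|\Lambda-1\|_2^2\le C\sum y_s^2,\qquad
 \Bigl\|\Lambda-1-\sum\ell_s\Bigr\|_2\le C\sum y_s^2.
 \label{eq:likelihood}
\end{equation}
Finally, $p(y)-p(-y)=\gamma y+O(y^2)$ and $p(y)+p(-y)=q+O(y^2)$. Hence $\E[\sigma^0_t\ell_s]=K(t,s)y_s+O(y_s^2)$, and~\eqref{eq:response} follows.
\end{proof}

Feeding this response back into the polls leads to the linear equation
\begin{equation}
 x_t=z_t+\sum_{s<t}K(t,s)x_s,\qquad t\ge0.
 \label{eq:linear}
\end{equation}
Let $g_t\ge1$ be its solution for $z\equiv1$. Write the general solution as $x_t=g_t\sum_{u\ge0}r(t,u)z_u$, where $r(t,u)=0$ for $u>t$.

\begin{proposition}[The growing mode]
\label{prop:mode}
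As $t\to\infty$, $\log g_t=2a\sqrt t+O(\log t)$. For $s\le t$ we have $g_s\le Cg_t$, and $g_t=O(g_s)$ if also $t-s=O(\sqrt t)$. Moreover,
\[
 0\le r(t,u)\le1/g_u,\qquad r(t,u)\to w_u\quad(t\to\infty),
\]
where $\sum_uw_u=1$ and $0<w_0<1$.
\end{proposition}

\begin{proof}
Put $G_t=\sum_{s<t}g_s\ge t$. Since $K(t,s)\le C/\sqrt t$, we have $g_t\le CG_t/\sqrt t$ for $t\ge1$. It follows that $\sum_{s<t}\rho^{t-s}g_s\le CG_t/\sqrt t$. Equation~\eqref{eq:kernel} now gives
\begin{equation}
 g_t=\frac{aG_t}{\sqrt t}\bigl(1+O(t^{-1/2})\bigr),\qquad
 \frac{G_{t+1}}{G_t}=1+\frac a{\sqrt t}+O(1/t).
 \label{eq:growth}
\end{equation}
These imply all the assertions about $g$.

Fix $u$ and write $r_t=r(t,u)$. Then $r_u=1/g_u$. For $t>u$,
\[
 r_t=\sum_{s<t}\mu_t(s)r_s,\qquad \mu_t(s)=\frac{K(t,s)g_s}{g_t},\qquad \sum_{s<t}\mu_t(s)=1-\frac1{g_t}.
\]
Thus $0\le r_t\le1/g_u$.

To prove convergence, put $\nu_t(s)=g_s/G_t$ and $\bar r_t=\sum_{s<t}\nu_t(s)r_s$. The preceding estimates give $\sum_s|\mu_t(s)-\nu_t(s)|=O(t^{-1/2})$. They also show that both measures give mass $O(e^{-ct^{1/6}})$ to $\{s<t-t^{2/3}\}$. For $t>u$ we have the identities
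\[
 r_t-\bar r_t=\sum_{s<t}[\mu_t(s)-\nu_t(s)](r_s-\bar r_t)-\frac{\bar r_t}{g_t},\qquad
 \bar r_{t+1}-\bar r_t=\frac{g_t}{G_{t+1}}(r_t-\bar r_t).
\]
Because $r$ is bounded, these differences are $O(t^{-1/2})$ and $O(t^{-1})$. Hence $r_s-\bar r_t=O(t^{-1/3})$ for $t-t^{2/3}\le s<t$. Substituting this bound improves the two estimates to $O(t^{-5/6})$ and $O(t^{-4/3})$. The latter is summable, so $\bar r_t$ and $r_t$ converge.

Since $\sum_ur(t,u)=1$ and $\sum_u1/g_u<\infty$, dominated convergence gives $\sum_uw_u=1$. A unit input at time zero acts at later times as the input $K(u,0)$. Therefore $w_0=\sum_{u\ge1}w_uK(u,0)$, and positivity of $K(u,0)$ excludes $w_0\in\{0,1\}$.
\end{proof}

\section{The critical window and the consensus time}
\label{sec:window}
The weights $w_u$ determine how the initial lead and the polling noise enter the growing mode. Define
\[
 b=\sum_{u\ge0}w_u(1-q)^u,\qquad v=\operatorname{Var}\Bigl(\sum_{u\ge0}w_u\sigma^0_u\Bigr).
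\]
Then $b\ge w_0>0$. By symmetry, $v$ does not depend on $\sigma_0$. It is positive because $w_0<1$, so long initial runs of $+1$ and of $-1$ give different values of the sum.

\begin{theorem}[Critical-window law and consensus time]
\label{thm:window}
Suppose that all Byzantine nodes always give the same answer, and let $\phi=\pm f$ be their signed number. Assume $\phi/\sqrt n\to\theta\in\mathbb R$ and $S_0/\sqrt n\to\zeta\in\mathbb R$. Then
\begin{equation}
 \Prob\bigl(|T-T_n|\le CL^{3/2}\bigr)\to1,\qquad
 \Prob(+1\text{ wins})\to\Phi\Bigl(\frac{\theta+b\zeta}{\sqrt v}\Bigr).
 \label{eq:window}
\end{equation}
For any $\beta=\beta(n)$, with probability tending to one, neither value is preferred or accepted by more than $n/2+o(n)$ honest nodes at time $\lfloor T_n-CL^{3/2}\rfloor$.
\end{theorem}

\begin{proof}[Proof outline]
While the bias is small, $x_t=(S_t+\phi)/\sqrt n$ solves~\eqref{eq:linear} with input $(Z_t+\phi)/\sqrt n$, up to a negligible error. Its coefficient in the growing mode is a sum of independent node contributions and converges to $\mathcal N(\theta+b\zeta,v)$. The sign of this coefficient selects the winner. The mode reaches size $\sqrt n$ when $2a\sqrt t\approx L/2$, that is, near $T_n$. A further $O(L^{3/2})$ rounds bring every counter to the winning side. Appendix~\ref{app:window} gives the complete argument.
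\end{proof}

\begin{corollary}[Adaptive adversaries]
\label{cor:adaptive}
The following statements hold for every Byzantine strategy.
\begin{enumerate}
\item If $f=o(\sqrt n)$, then for any initial preferences, $T\le T_n+CL^{3/2}$ with probability tending to one. With $\beta=\lceil2T_n\rceil$, all honest nodes accept the winner by time $4\beta$ with probability tending to one.
\item If $f/\sqrt n\to\theta<\infty$ and $S_0=0$, then $\liminf\Prob(T<\infty)\ge2\Phi(-\theta/\sqrt v)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the same query targets in two further processes, whose Byzantine nodes always answer $-1$ and always answer $+1$. By monotonicity they bound the given process from below and above. If $+1$ wins in the lower process, or $-1$ wins in the upper one, the given process reaches consensus no later. These two events are disjoint, so~\eqref{eq:window} proves the second statement.

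For the first, pass to a subsequence on which $S_0/\sqrt n\to\zeta\in[-\infty,\infty]$. If $\zeta$ is finite, the two probabilities sum to $1-o(1)$. If $\zeta=\pm\infty$, compare with an arbitrarily large finite lead and use $b>0$.

The probability that some node queries Byzantine nodes in three of the first $4\beta$ rounds is $O(n\beta^3n^{-3/2})=o(1)$. Otherwise, when $T\le\beta-3$, every run of $\beta$ polls in this period includes an entirely honest poll after consensus. Only the winner can then be accepted. Each node also has an entirely honest run among $[\beta,2\beta)$, $[2\beta,3\beta)$, and $[3\beta,4\beta)$, so it does accept.
\end{proof}

\begin{remark}[The poll does not determine the time scale]
For $k=3$ and $\alpha=2$, the counter-free rule multiplies a small lead by about $3/2$ per round. With the same poll, Snowball takes $(\pi/72+o(1))\log^2n$ rounds from a tie. For the external-majority rule, the constant is $\pi/32$.
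\end{remark}

\section{Counted pulses and a permanent split}
\label{sec:attack}
By answering queries independently at random, the coalition can give each honest node its own bias $y$, subject to $|(n+f)y-S_t|\le f$. If $f\ge\theta\sqrt n$ and $n$ is large, this peak constraint holds whenever
\begin{equation}
 |S_t|\le\frac{\theta\sqrt n}2,\qquad |y|\le\frac{\theta}{4\sqrt n}.
 \label{eq:peak}
\end{equation}
Giving everyone bias zero removes the amplification, but the tally then follows $Z_t$ and eventually leaves this region. The attack corrects that wandering with pulses.

\begin{theorem}[Permanent split at the square-root scale]
\label{thm:attack}
For every $\theta>0$ there is $\omega(\theta)>0$, with $\omega(\theta)\to1$ as $\theta\to\infty$, such that the following holds. If $n$ is even, $S_0=0$, and $f\ge\theta\sqrt n$, then some Byzantine strategy achieves
\[
 \Prob\bigl(|S_t|\le\theta\sqrt n/4\text{ for all }t\ge0\bigr)\ge\omega(\theta)-o(1).
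\]
\end{theorem}

\begin{proof}
We analyze an ideal process in which every node receives a prescribed bias. The coalition can reproduce its law for as long as~\eqref{eq:peak} holds. Put $\delta=\theta/32$. The integer $j_0\ge2$ will be large, depending only on $k$ and $\alpha$.

\smallskip\noindent\emph{Step 1: the schedule.}
Set $t_1=1$, $\Delta_j=\lceil t_j/\sqrt j\rceil$, and $t_{j+1}=t_j+\Delta_j$. Then
\[
 t_j\ge j,\qquad t_{j+1}\le2t_j,\qquad j^{-1/2}\le\Delta_j/t_j\le2j^{-1/2},\qquad \log t_j=\Theta(\sqrt j).
\]
Let $J=O(L^2)$ be the first index with $t_J\ge n^4$. Define
\[
 \eta_j=\frac{\theta j^2}{\sqrt n},\qquad
 \varepsilon_j=\frac{\eta_j\sqrt{t_{j+1}}}{a\Delta_j},\qquad
 N_j=\left\lfloor\frac{\min\{|S_{t_j}|,\theta\sqrt n/2\}}{\eta_j}\right\rfloor.
\]
Label the nodes so that their initial preferences alternate. For $j_0\le j<J$, pulse $j$ targets the next $N_j$ labels not yet used. It gives them bias $-\sgn(S_{t_j})\varepsilon_j$ in rounds $t_j\le s<t_{j+1}$. All other biases before $t_J$ are zero. From $t_J$ onward, each node receives bias $\sigma_{t_J}\theta/(4\sqrt n)$, toward its own preference at that time.

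Since $N_j\le n/(2j^2)$, the last $n/2$ labels are never targeted. Also,
\begin{equation}
 \varepsilon_j\le\frac{C\theta j^{5/2}}{\sqrt{nt_j}}\le\frac\theta{4\sqrt n},\qquad
 \varepsilon_j^2\Delta_j\le C\eta_j^2\sqrt j\le\frac{C\theta^2L^9}n.
 \label{eq:small}
\end{equation}
Thus every prescribed bias satisfies~\eqref{eq:peak}.

\smallskip\noindent\emph{Step 2: the effect of the pulses.}
Let $\sigma^{j,\pm}_t$ be a node's preference if it receives only pulse $j$, with the indicated sign. For $t\ge t_j$, put $\lambda_j(t)=\min\{1,(t-t_j)/\Delta_j\}$. Proposition~\ref{prop:response}, \eqref{eq:small}, and $\sqrt{t_{j+1}}/\Delta_j\le C$ give, for $t_j\le t\le t_J$ and large $n$,
\[
 \E(\sigma^{j,\pm}_t-\sigma^0_t)=\pm\eta_j\Bigl[\lambda_j(t)\sqrt{t_{j+1}/t}+O\bigl(t^{-1/2}+n^{-1/3}\bigr)\Bigr].
\]
Fix $j$, the sign, $t$, and an interval of at most $n/(2j^2)$ labels. The differences $\sigma^{j,\pm}_t-\sigma^0_t$ over this interval are independent, have one sign, and are bounded by $2$. Their sum has mean $O(\theta\sqrt n)$. By Bernstein's inequality, it deviates by more than $n^{1/3}$ with probability $\exp(-\Omega(n^{1/6}))$. There are polynomially many choices. With probability $1-o(1)$, the deviation bound therefore holds for all of them, including those selected adaptively.

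On this event, suppose that $|S_{t_i}|\le\theta\sqrt n/2$ for $j_0\le i\le j$. The pulses have disjoint targets, so their effects add. For $t_j\le t\le t_{j+1}$,
\begin{equation}
 S_t=Z_t+\frac{A_t}{\sqrt t}+e_t,\qquad
 A_t=-\sum_{i=j_0}^{j}S_{t_i}\lambda_i(t)\sqrt{t_{i+1}},
 \label{eq:decomp}
\end{equation}
where $|e_t|\le C\theta\sqrt n\,j/\sqrt{t_j}+o(\sqrt n)\le\delta\sqrt n$.

\smallskip\noindent\emph{Step 3: a regular free tally.}
Let $\mathcal G$ be the event that the following constraints hold.
\begin{enumerate}
\item[(a)] $|Z_t|\le\delta\sqrt n$ for $t\le t_{j_0}$.
\item[(b)] $|Z_{t_j}|\le\delta j^{1/4}\sqrt n$ for $j_0\le j<J$.
\item[(c)] $|Z_t-Z_s|\le\delta\sqrt n/[2(m+1)^2]$ for $j_0\le j<J$, $0\le m\le\lceil\log_2\Delta_j\rceil$, and consecutive points $s<t$ of the grid $\{t_j+\lfloor h\Delta_j2^{-m}\rfloor:0\le h\le2^m\}$.
\end{enumerate}
Summing (c) through the nested grids gives $|Z_t-Z_{t_j}|\le\delta\sqrt n$ throughout $[t_j,t_{j+1}]$.

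The process $Z$ is centered by~\eqref{eq:freemean}. Hoeffding's inequality bounds the failure probability of a constraint in (a) by $2e^{-\delta^2/2}$, and in (b) by $2e^{-\delta^2\sqrt j/2}$. By~\eqref{eq:flip}, an increment in (c) has variance at most $Cnj^{-1/4}2^{-m/2}$. Bernstein's inequality bounds its failure probability by
\[
 2\exp\Bigl(-\frac{c\delta^2j^{1/4}2^{m/2}}{(m+1)^4}\Bigr)+2\exp\bigl(-c\delta\sqrt n/L^2\bigr).
\]
The second terms total $o(1)$, since there are polynomially many constraints. All the other bounds are independent of $n$. They are summable over the infinite list obtained by allowing every $j\ge j_0$, because each pair $(j,m)$ contributes at most $2^m$ constraints.

Enumerate that list. Each constraint bounds one linear functional of $Z/\sqrt n$, and any finitely many of these functionals have a centered Gaussian limit. The limiting failure probabilities $\pi_l$ satisfy $\pi_l<1$ and $\sum_l\pi_l<\infty$. Apply~\eqref{eq:sidak} to the first $M$ constraints and a union bound to the rest. Letting $n\to\infty$ and then $M\to\infty$ gives
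\[
 \liminf\Prob(\mathcal G)\ge\omega(\theta):=\prod_l(1-\pi_l)>0.
\]
As $\theta\to\infty$, the summable bounds tend to zero by dominated convergence, so $\omega(\theta)\to1$.

\smallskip\noindent\emph{Step 4: tracking.}
Work on $\mathcal G$ and the event of Step~2. We prove $|S_{t_j}|\le4\delta\sqrt n$ by induction, beginning with (a). Equation~\eqref{eq:decomp} and (b) give $|A_{t_j}|/\sqrt{t_j}\le(5+j^{1/4})\delta\sqrt n$. For $t_j\le t\le t_{j+1}$, it follows that
\[
 |A_{t_j}|\bigl(t_j^{-1/2}-t^{-1/2}\bigr)\le j^{-1/2}(5+j^{1/4})\delta\sqrt n\le\delta\sqrt n.
\]
Subtracting~\eqref{eq:decomp} at times $t$ and $t_j$ now yields
\[
 \Bigl|S_t-\bigl[1-\lambda_j(t)\sqrt{t_{j+1}/t}\bigr]S_{t_j}\Bigr|\le4\delta\sqrt n.
\]
The bracket decreases from one to zero across the block. This closes the induction and proves $|S_t|\le8\delta\sqrt n=\theta\sqrt n/4$ for all $t\le t_J$.

\smallskip\noindent\emph{Step 5: freezing.}
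A node has at most $2J+1$ possible bias sequences before $t_J$. Each includes at least $t_J/2$ unbiased polls, so under each one $\Prob(|D_{t_J}|\le n^{2/3})\le Cn^{-4/3}$. A union bound over nodes and sequences shows that every node has $|D_{t_J}|>n^{2/3}$ with probability $1-o(1)$.

Afterward each counter is pushed away from zero with bias $y=\theta/(4\sqrt n)$. Its probability of ever returning to zero is at most
\[
 [p(-y)/p(y)]^{n^{2/3}}\le\exp(-c\theta n^{1/6}).
\]
With probability $1-o(1)$, no preference changes after $t_J$.
\end{proof}

Together with Corollary~\ref{cor:adaptive}, this identifies the tolerance. From a tie, the best stalling probability tends to zero for $f=o(\sqrt n)$ and to one for $f/\sqrt n\to\infty$. For $f\sim\theta\sqrt n$, it stays bounded away from both. A longer acceptance run does not repair the failure.

\begin{corollary}[Conflicting decisions for every threshold]
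\label{cor:safety}
Under the hypotheses of Theorem~\ref{thm:attack}, and for any $\beta=\beta(n)$, the coalition can make two honest nodes accept different values with probability at least $\omega(\theta)-o(1)$. This remains true if nodes stop polling on acceptance and thereafter answer with the accepted value.
\end{corollary}

\begin{proof}
In the ideal process, let $F(t)$ be the probability that an untargeted node has accepted by time $t$. By symmetry it does not depend on the initial preference. It tends to one because each poll is won by $+1$ with probability bounded below. Let $\tau$ be the first time with $F(\tau)\ge n^{-3/4}$.

The last $n/2$ nodes evolve independently. By symmetry, the expected number of them accepting a given value by time $\tau$ is at least $\lfloor n/4\rfloor F(\tau)\to\infty$. Both values are thus accepted by time $\tau$ with probability $1-o(1)$. Intersecting with the event of Theorem~\ref{thm:attack} proves the first assertion.

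By~\eqref{eq:likelihood} and~\eqref{eq:small}, any fixed pulse changes a node's law by a density with $\|\Lambda-1\|_2\le n^{-3/8}$. Cauchy--Schwarz bounds that node's probability of accepting before $\tau$ by $2n^{-3/4}$. Summing over nodes and their $2J+1$ possible schedules shows that at most $n^{1/3}$ nodes accept before $\tau$, with probability $1-o(1)$. If they stop, the coalition simulates their ideal continuations privately. Before $\tau$, the actual tally differs from the ideal one by at most $2n^{1/3}$. Hence~\eqref{eq:peak} still holds, and the same acceptances occur.
\end{proof}

\section{Scope and open questions}
The results concern the original binary rule with synchronous rounds, equal weights, sampling with replacement, and counters that start at zero. They are asymptotic in $n$ for fixed $k$ and $\alpha$, and give no numerical estimate for a deployed network. The attack uses the exact honest tally and separate answers to separate nodes.

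The conflict in Corollary~\ref{cor:safety} can take a number of rounds exponential in $\beta$. It is therefore consistent with safety bounds over a prescribed finite horizon. Raising $\beta$ postpones the conflict, but the network remains split in the meantime.

We have not determined the optimal stalling probability at $f\sim\theta\sqrt n$. Its limit points lie between $\omega(\theta)$ and $1-2\Phi(-\theta/\sqrt v)$. It is also open whether the square-root scale suffices for a coalition that can only sample the honest tally.

\section{Conclusion}
Confidence counters reduce the amplification of a small lead from exponential in $t$ to exponential in $\sqrt t$. Snowball consequently needs order $\log^2n$ rounds to break a tie. The counters also slow the tally's fluctuations enough for a peak-limited controller to follow them. The protocol converges with probability tending to one against $o(\sqrt n)$ Byzantine nodes, and this guarantee fails at every fixed multiple of $\sqrt n$.

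\appendix
\section{Proof of the window and time laws}
\label{app:window}
All honest nodes have the common bias $y_t=(S_t+\phi)/(n+f)$. We realize the process with the uniform variables of Section~\ref{sec:model}. Put
\[
 x_t=\frac{S_t+\phi}{\sqrt n},\qquad z_t=\frac{Z_t+\phi}{\sqrt n},\qquad H=\lceil2T_n\rceil.
\]
Let $t_*$ be the first time with $g_t\ge\sqrt nL^{-6}$. Proposition~\ref{prop:mode} gives $t_*=T_n+O(L\log L)$ and $g_t\le C\sqrt nL^{-6}$ for $t\le t_*$.

\subsection{Concentration over all bias histories}
For a deterministic bias sequence $y$, let $S^y_t$ be the corresponding tally and put $Y_t=\max_{s<t}|y_s|$. Nodes are then independent. For $t\le H$, each differs from its free copy with probability at most $CHY_t$. The inequalities of Hoeffding and Bernstein give
\begin{align}
 |S^y_t-\E S^y_t|&\le L^2\sqrt n,\label{eq:coarse}\\
 |S^y_t-Z_t-\E(S^y_t-Z_t)|&\le C\bigl(L^3\sqrt{nY_t}+L^4\bigr),\label{eq:fine}
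\end{align}
except with probability $4e^{-L^4/2}$.

The actual bias has at most $n+1$ possible values in each round. There are thus only $e^{O(L^3)}$ possible histories of length at most $H$. With probability $1-o(1)$, both bounds hold for all of them, and in particular for the realized history. We work on this event. Expectations indexed by $y$ always treat that sequence as deterministic.

\subsection{The linear phase}
Write $M_t=\max_{s<t}|x_s|$, so that $Y_t\le M_t/\sqrt n$. Suppose $1\le t\le H$ and $\sum_{s<t}y_s^2\le1$. Equations~\eqref{eq:response} and~\eqref{eq:fine} give
\begin{equation}
 x_t=z_t+e_t+\sum_{s<t}K(t,s)x_s,\qquad
 |e_t|\le C\bigl[L^2M_t^2n^{-1/2}+L^4(1+M_t)n^{-1/4}\bigr],
 \label{eq:perturbed}
\end{equation}
and we set $e_0=0$. The error includes the replacement of $n/(n+f)$ by one, which costs $O(LM_tf/n)$.

By~\eqref{eq:freemean}, $\E|z_u|$ is bounded uniformly in $u$ and $n$. The event $\sum_u|z_u|/g_u\le B-1$ therefore has probability arbitrarily close to one when the constant $B$ is large. On this event we claim that
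\begin{equation}
 |x_t|\le Bg_t\qquad(t\le t_*).
 \label{eq:apriori}
\end{equation}
Indeed, suppose the bound holds before time $t$. Then $M_t\le CBg_t$ and $Y_t\le CBL^{-6}$, so~\eqref{eq:perturbed} applies and gives $|e_u|/g_u\le CB^2L^{-4}$ for $u\le t$. These errors sum to at most $CB^2L^{-2}$. The bound $r(t,u)\le1/g_u$ closes the induction.

Define $\Xi_n=\sum_uw_uz_u$. Dominated convergence gives $\sum_u\sup_{t\ge t_*/2}|r(t,u)-w_u|\to0$. Together with the bounds on $\E|z_u|$ and on the errors, this shows that
\begin{equation}
 \max_{t_*/2\le t\le t_*}|x_t/g_t-\Xi_n|\to0\quad\text{in probability}.
 \label{eq:amplitude}
\end{equation}
The variable $\sqrt n\,\Xi_n-\phi$ is a sum of $n$ independent variables bounded by one. Its mean is $bS_0$ and its variance is $nv$. Hence
\begin{equation}
 \Xi_n\Rightarrow\mathcal N(\theta+b\zeta,v).
 \label{eq:clt}
\end{equation}

Equation~\eqref{eq:apriori} gives $|S_t|=o(n)$ for $t\le t_*$, and so $T>t_*$. During this period, a node's outcomes can differ from those of its free copy only if one of its uniform variables lies within $CBL^{-6}$ of $p(0)$ or $1-p(0)$. The expected number of such nodes is $O(BnL^{-4})$. A free copy accepts either given value with probability at most $1/2$, independently of the others. This proves the last assertion of Theorem~\ref{thm:window}.

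\subsection{Escape and absorption}
Fix $\kappa>0$ and suppose $\Xi_n>\kappa$. We show that $+1$ wins by time $t_*+CL^{3/2}$, apart from events of vanishing probability.

For $s<t_*/2$, Proposition~\ref{prop:mode} gives $g_s\le n^{1/(2\sqrt2)+o(1)}$. Thus~\eqref{eq:apriori} implies $|y_s|\le n^{-1/8}$. By~\eqref{eq:amplitude}, the biases are positive on $[t_*/2,t_*]$. In the last $\lceil L\rceil$ rounds before $t_*$, they are at least $c\kappa L^{-6}\ge L^{-7}$.

We use the following growth estimate. Let $t_*\le t\le H$, and suppose that all earlier biases are at least $-n^{-1/8}$. Suppose also that $\ell\ge L$ of them are at least $\eta\in[L^{-8},1]$. If either $\eta\le L^{-5/4}$ or $\eta\ell\ge L^{1/4}$, then
\begin{equation}
 y_t\ge c\min\{1,\eta\ell/L\}.
 \label{eq:boost}
\end{equation}

To prove it, let $y'$ equal $\min\{\eta,1/2\}$ in those $\ell$ rounds and zero in the others. Replacing the negative biases by zero changes a node's law by at most $CHn^{-1/8}$ in total variation. Monotonicity then gives $\E\sigma^y_t\ge\E\sigma^{y'}_t-CHn^{-1/8}$. Note that $t=\Theta(L^2)$. If $\eta\le L^{-5/4}$, Proposition~\ref{prop:response} gives
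\[
 \E\sigma^{y'}_t\ge c\eta\ell/L-C\eta^2\ell-(1-q)^t.
\]
If $\eta\ell\ge L^{1/4}$, then under $y'$ the counter $D_t$ has mean at least $c\eta\ell$ and variance between $ct$ and $t$. The Berry--Esseen inequality gives
\[
 \E\sigma^{y'}_t\ge2\Phi(c\eta\ell/L)-1-C/L.
\]
In both cases the error terms are $o(\min\{1,\eta\ell/L\})$. Equation~\eqref{eq:coarse} and $f=O(\sqrt n)$ now prove~\eqref{eq:boost}.

Apply~\eqref{eq:boost} inductively in $t$, with $\eta=L^{-7}$ and $\ell=\lceil L\rceil$. This yields $y_t\ge L^{-8}$ throughout $[t_*,H]$. Next take $\ell=\lceil L^{3/2}\rceil$, for which one of the two cases always applies. Every $\ell$ rounds, a lower bound $\eta$ improves to $c\min\{1,\eta\sqrt L\}$. After $17$ such periods, $y_t\ge c$ up to time $H$.

For each node, $D_t-\sum_{s<t}[p(y_s)-p(-y_s)]$ is a martingale with bounded increments. Azuma's inequality bounds all these martingales by $CL^{3/2}$ up to time $H$, with probability $1-o(1)$. Every counter is therefore positive from time $t_*+CL^{3/2}$ to time $H$, and is at least $cL^2$ at time $H$.

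While the honest nodes all prefer $+1$, each poll has outcome $+1$ with probability at least $3/4$. Comparison with a biased walk bounds the probability that any counter later reaches zero by $n3^{-cL^2}=o(1)$. Thus $+1$ wins by time $t_*+CL^{3/2}$.

The case $\Xi_n<-\kappa$ is symmetric. The constant in the time bound depends on neither $B$ nor $\kappa$. Let $n\to\infty$, and then let $B\to\infty$ and $\kappa\downarrow0$. Since $v>0$, equation~\eqref{eq:clt} gives~\eqref{eq:window}. \qed

\end{document}
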